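# Gain Overestimation in Exact Adaptive High Order Sliding Mode Observers: A Sharp Bound for Lipschitz Adaptation Laws with $d$ States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the gain of an adaptive sliding mode observer can be when it must reconstruct, exactly and in finite time, a fault with an unknown Lipschitz constant $\rho$. Measurements are noise-free, and exactness is required of every solution. The adaptation law is a differential equation with $d$ states. It may be time-varying and may jump at zero error, but it is otherwise locally Lipschitz in its states and in a power of the error ($C^n$ for observers of order $n\ge2$). No such law achieves both exactness and a bounded gain for all $\rho$. If $\rho\le R$ is known, the infimal worst-case excess of the gain over $\rho$, from zero initial error, is exactly $R/(d+1)$ at every observer order. The Lipschitz condition cannot be weakened to a Hölder condition, since one Hölder state makes the excess arbitrarily small for all $\rho$. An explicit smooth fault also disproves the finite time convergence stated by Liu, Laghrouche and Wack for their adaptive Super-Twisting observer.

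## I. INTRODUCTION

A fault tolerant controller needs the size and shape of a fault in order to compensate it. Sliding mode observers supply this information through their equivalent output injection [2]. The Super-Twisting (STW) algorithm [3] and its high order versions [4] do so exactly and in finite time, provided that the relay gain exceeds the Lipschitz constant of the fault. This constant is rarely known, and a conservative gain increases chattering. The gain is therefore often adapted on-line.

Laws that raise the gain until the error vanishes were studied in [6]–[8]. The laws of [9], [10] and the barrier functions of [11] let the gain decrease, but they guarantee only a neighborhood of the sliding set. Equivalent control methods [12]–[14] aim at ideal sliding with a small gain, and they assume that one more derivative of the perturbation is bounded. Exact differentiation with a monitoring function and switching logic was developed in [15]. These works analyze particular designs. The known limits of exact differentiation concern other quantities, such as accuracy under noise [16]. We know of no earlier lower bound relating the gain to the dimension of the adaptation law.

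Liu, Laghrouche and Wack [1] applied an adaptive STW observer to a fuel cell. Their gain grows at a constant rate while the error is nonzero and is frozen otherwise. Their Theorem 2 states that this gives an ideal sliding mode in finite time without knowledge of the fault bounds, in contrast with the real sliding mode of [10]. This raises the question of how close to the unknown constant the gain can be kept, over all adaptation laws.

In this paper the question is answered for the *regular* laws of Assumption 1. These are finite-dimensional and Lipschitz in their own states, and they include the law of [1].

1. No regular law, in any dimension, is exact for all Lipschitz faults while keeping its gain bounded for each of them (Theorem 1).
2. Suppose that the gain must ultimately be at most $B(\rho)$ for every $\rho\le R$, starting from zero error. A regular exact law with $d$ states exists if the iterate $B^{\circ(d+1)}(0)$ exceeds $R$. None exists if it is below $R$ (Theorems 2 and 3).
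3. A single state with a Hölder continuous equation removes the obstruction (Theorem 4).
4. The law of [1] loses sliding infinitely often under a smooth admissible fault, along its unique solution (Theorem 5).

The lower bound is topological. To rule out small losses of sliding at one gain level, the law must increase the dimension of its set of reachable states, and this can happen only $d$ times. Building reachable sets one dimension at a time goes back to Krener's accessibility argument [17]. Here covering dimension replaces rank. The matching designs are continuous implementations of the classical idea of stepping through a list of gains [18], [15].

## II. PROBLEM FORMULATION

Fix an order $n\ge0$ and a known amplitude bound $F>0$. The measured scalar signal $y$ satisfies

$$y^{(n)}=f,\qquad |f(t)|\le F,\qquad |\dot f(t)|\le\rho\ \text{ a.e.},\tag{1}$$

where the fault $f$ is Lipschitz and $\rho$ is unknown. Write $\lceil e\rfloor^{p}=|e|^p\operatorname{sign}(e)$. Let $\operatorname{Sign}(e)=\{\operatorname{sign}(e)\}$ for $e\ne0$, and $\operatorname{Sign}(0)=[-1,1]$. With $e=y-z_0$, the observer is

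$$\begin{aligned}\dot z_i&=z_{i+1}+\lambda_i(t,\eta)\lceil e\rfloor^{\frac{n-i}{n+1}},\qquad 0\le i<n,\\ \dot z_n&=\alpha(t,\eta)\,s,\qquad s\in\operatorname{Sign}(e).\end{aligned}\tag{2}$$

We call $\alpha$ the *gain*. The adaptation law is

$$\dot\eta=G(t,\eta,z,e,s),\qquad \eta(0)=\eta^0\in\Omega,\tag{3}$$

where $\Omega\subset\mathbb R^d$ is open. The case $d=0$ means no adaptation.

A *solution* consists of locally absolutely continuous $z,\eta$ and a measurable $s$ satisfying (2) and (3) almost everywhere. When $G$ is continuous and affine in $s$, these are the Filippov solutions. The estimation error $x$ has components $x_i=y^{(i)}-z_i$. If $e=0$ on an interval, then $x=0$ there, so $z_n=f$.

**Assumption 1** (regular law).

(a) The functions $\alpha,\lambda_i$ are locally Lipschitz, and $\alpha>0$.

(b) For some $\gamma>0$,

$$G=G_0(t,\eta,z,s)\ \text{ if } e=0,\qquad G=G_+(t,\eta,z,e^\gamma)\ \text{ if } e>0.$$

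The maps $G_0$ and $G_+$ are locally Lipschitz, with last arguments in $[-1,1]$ and $[0,\infty)$ respectively. If $n\ge2$, then $\alpha$, $\lambda_i$ and $G_+$ are also $C^n$.

(c) Solutions of the *rest equation* $\dot\eta=G_0(t,\eta,0,0)$ exist in $\Omega$ for all future times.

The flow of the rest equation from time $\tau$ to time $t$ is denoted by $\Phi_{t,\tau}$. It is continuous and injective.

**Remark 1.** Nothing is assumed for $e<0$, and $G_+$ need not agree with $G_0$ at $e=0$. The gain may decrease, and the law may contain Lipschitz filters of the output, the estimates and the switching signal. The injection of [1] is the case $n=d=1$ with

$$\lambda_0=2\sqrt L,\qquad \alpha=4L,\qquad \dot L=\begin{cases}k,&e\ne0,\\0,&e=0.\end{cases}\tag{4}$$

This law is regular, and so is $\dot L=k|e|^\gamma$. Resets, projections and sliding modes inside the adaptation law are in general excluded.

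The system is *at rest* at time $t$ if $z(t)=0$ and $y^{(i)}(t)=0$ for $0\le i\le n$. A *$\rho$-motion* is a solution on $[0,\infty)$ that starts at rest from $\eta^0$ and satisfies (1). A law is *$\rho$-exact* if every $\rho$-motion has $e(t)=0$ for all sufficiently large $t$. No uniform convergence time is required.

A *gain budget* is a continuous nondecreasing function $B:[0,\infty)\to(0,\infty)$ with $B(\rho)>\rho$. A law *meets $B$ on $[0,R]$* if it is $R$-exact and

$$\limsup_{t\to\infty}\alpha(t,\eta(t))\le B(\rho)\quad\text{on every $\rho$-motion, for } 0\le\rho\le R.\tag{5}$$

Transient peaks of the gain are thus allowed. The $j$-fold iterate of $B$ is written $B^{\circ j}$.

## III. LOWER BOUND ON THE ADAPTIVE GAIN

Assumption 1 holds throughout this section. We first construct faults that break the sliding mode while barely changing the adaptation state.

**Lemma 1.** Let $K\subset\Omega$ be compact. Suppose that $\alpha(t,\Phi_{t,\tau}\zeta)<M$ for all $\zeta\in K$ and $t\in[\tau,\tau+1]$. Then there are $a_0>0$ and a continuous map $P:K\times[0,a_0]\to\Omega$, with $P(\cdot,0)=\Phi_{\tau+1,\tau}$, having the following property.

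For each $(\zeta,a)$, some solution on $[\tau,\tau+1]$ satisfies (1) with $\rho=M$ and leads from rest with $\eta=\zeta$ to rest with $\eta=P(\zeta,a)$. If $a>0$, then $e\not\equiv0$ on this solution.

*Proof.* For $a=0$, stay at rest. The rest trajectories from $K$ have a compact neighborhood in $[\tau,\tau+1]\times\Omega$ on which $\delta\le\alpha\le M-\delta$ for some $\delta>0$. For $0<a<1/6$ we prescribe the error and compute the fault from it. All estimates below are uniform in $\zeta$.

*First half of the interval.* Let $J=(\tau+a,\tau+2a)$, and put

$$e(t)=\exp\left(-\frac1{(t-\tau-a)(\tau+2a-t)}\right)\ \text{ on } J,\qquad e(t)=0\ \text{ elsewhere}.$$

Every fixed positive power of $e$ is $C^\infty$, and it is $O(a)$ together with each of its derivatives. Fix a smooth $\sigma:\mathbb R\to[0,1]$ with compact support in $(0,3)$ and $\sigma=1$ on $[1,2]$. Put $s(t)=\sigma((t-\tau)/a)$, so that $s\in\operatorname{Sign}(e)$.

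Insert these signals into (2) and (3), and solve on $[\tau,\tau+\frac12]$ from $(z,\eta)=(0,\zeta)$. Near the rest trajectories, the right-hand side is bounded and Lipschitz in $(z,\eta)$, uniformly in $a$. Outside $[\tau,\tau+3a]$ it equals the right-hand side for $e=s=0$. By Gronwall's inequality, the solution exists for small $a$ and is $O(a)$-close to the rest trajectory.

As $a'\to a$, the right-hand sides converge at all but at most two times. Dominated convergence and Gronwall's inequality therefore give continuity of the solution in $(\zeta,a)$, including at $a=0$.

Define $y=z_0+e$ and $u_i=\lambda_i(t,\eta(t))\,e^{(n-i)/(n+1)}$. On $J$, Assumption 1 bounds the derivatives of $\lambda_i(t,\eta(t))$ up to order $n$, uniformly in $a$. For $n=1$ this is just a Lipschitz bound. The powers of $e$ vanish to infinite order at the ends of $J$, so $u_i\in W^{n,\infty}$ with norm $O(a)$. Hence $f=y^{(n)}$ is Lipschitz, and

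$$\dot f=\alpha s+e^{(n+1)}+\sum_{i<n}u_i^{(n-i)},\qquad |\dot f|\le M-\delta+O(a).\tag{6}$$

Also $f=O(a)$, because $f(\tau)=0$ and $\dot f$ vanishes outside $[\tau,\tau+3a]$.

*Second half of the interval.* On $[\tau+3a,\tau+\frac12]$, the signal $y=z_0$ is a polynomial $\pi$ of degree at most $n$. Its coefficients are $O(a)$ and continuous in $(\zeta,a)$. Fix a smooth $\omega$ that equals $1$ near $\tau+\frac12$ and $0$ near $\tau+1$. Continue with

$$y=\omega\pi,\qquad z_i=y^{(i)},\qquad e=0,\qquad s=\frac{y^{(n+1)}}{\alpha(t,\eta)},\qquad \dot\eta=G_0(t,\eta,z,s).$$

Here $z$, $\dot f$ and $s$ are $O(a)$, so $|s|\le1$ for small $a$. The equation for $\eta$ is a Lipschitz $O(a)$ perturbation of the rest equation. Its solution exists up to $\tau+1$, and its endpoint $P(\zeta,a)$ is continuous.

The system is at rest at time $\tau+1$. For small $a_0$, both bounds in (1) hold throughout. ∎

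Let $\dim$ denote covering dimension. We use the following facts about compact subsets of $\mathbb R^d$ [19].

- Dimension is invariant under homeomorphisms, monotone under inclusion, and at most $d$. It is negative only for the empty set.
- By the *sum theorem*, a countable union of closed sets of dimension at most $q$ has dimension at most $q$.

We also need the following lemma, proved in the Appendix.

**Lemma 2.** Let $N\subset\mathbb R^d$ be compact with $\dim N\ge q\ge0$. Let $\psi:N\times[0,a_0]\to\mathbb R^d$ be continuous with $\psi(\zeta,0)=\zeta$. If the image of $\psi$ has dimension at most $q$, then

$$\dim\big(N\cap\psi(N,a)\big)\ge q\quad\text{for all sufficiently small } a>0.$$

Call a compact set $N\subset\Omega$ *$(\rho,\tau)$-reachable* if, for each $\zeta\in N$, some $\rho$-motion is at rest at time $\tau$ with $\eta(\tau)=\zeta$. By Assumption 1(c), a solution that has come to rest can be continued at rest forever. The next lemma is the main step.

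**Lemma 3.** Suppose that the law is $M$-exact. Let $N$ be $(M,\tau)$-reachable with $\dim N\ge q\ge0$, and suppose that

$$\limsup_{t\to\infty}\alpha(t,\Phi_{t,\tau}\zeta)<M\qquad\text{for every }\zeta\in N.\tag{7}$$

Then, for some $\tau'$, there is an $(M,\tau')$-reachable set of dimension at least $q+1$.

*Proof.* Suppose that all such sets have dimension at most $q$. By (7), $N$ is the union of the closed sets

$$N_l=\{\zeta\in N:\ \alpha(t,\Phi_{t,\tau}\zeta)\le M-1/l\ \text{ for all } t\ge\tau+l\},\qquad l\ge1.$$

The sum theorem gives an $l$ with $\dim N_l\ge q$. Put $t_j=\tau+l+j$. We construct $(M,t_j)$-reachable sets $K_j$ with

$$K_j\subset\Phi_{t_j,\tau}(N_l),\qquad \dim K_j\ge q.\tag{8}$$

The rest flow maps each compact set homeomorphically onto its image, so we may take $K_0=\Phi_{t_0,\tau}(N_l)$.

Given $K_j$, the inclusion in (8) allows us to apply Lemma 1 on $[t_j,t_{j+1}]$. Let $P_j$ be the resulting map, and set

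$$K'=\Phi_{t_{j+1},t_j}(K_j),\qquad \psi(\zeta',a)=P_j\big(\Phi_{t_{j+1},t_j}^{-1}\zeta',a\big)\quad(\zeta'\in K').$$

The image of $\psi$ is $(M,t_{j+1})$-reachable, so its dimension is at most $q$. Lemma 2 gives $a_j>0$ such that

$$K_{j+1}=K'\cap P_j(K_j,a_j)$$

has dimension at least $q$. This set is reachable and satisfies (8).

Every $K_j$ is nonempty, and each point of $K_{j+1}$ has a preimage in $K_j$ under $P_j(\cdot,a_j)$. Thus any finite number of the conditions

$$\zeta_{j+1}=P_j(\zeta_j,a_j),\qquad j\ge0,$$

can be met in the compact space $\prod_jK_j$. The conditions are closed, so one sequence meets all of them.

Reach $\zeta_0$ at time $t_0$, and then concatenate the corresponding solutions from Lemma 1. The result is an $M$-motion with $e\not\equiv0$ on every interval $[t_j,t_{j+1}]$. This contradicts $M$-exactness. ∎

**Theorem 1.** For any order $n$ and any number of states $d$, no regular law has both of the following properties:

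(i) it is $\rho$-exact for every $\rho$;

(ii) its gain is bounded on each motion that is eventually at rest, with a bound that may depend on the motion.

*Proof.* Assume (i) and (ii). Let $N$ be $(\rho,\tau)$-reachable with $\dim N\ge q\ge0$. By (ii), the closed sets

$$\Big\{\zeta\in N:\ \sup_{t\ge\tau}\alpha(t,\Phi_{t,\tau}\zeta)\le l\Big\},\qquad l\ge1,$$

cover $N$. One of them has dimension at least $q$. Applying Lemma 3 to it with $M=\max(\rho,l+1)$ gives a reachable set of dimension at least $q+1$.

Start from the $(0,0)$-reachable set $\{\eta^0\}$ and repeat this step $d+1$ times. We obtain a subset of $\mathbb R^d$ of dimension at least $d+1$, which is impossible. ∎

Some prior bound on $\rho$ is therefore unavoidable. The next theorem shows what a loose prior bound costs.

**Theorem 2.** If a regular law with $d$ states meets the budget $B$ on $[0,R]$, then

$$B^{\circ(d+1)}(0)\ge R.\tag{9}$$

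*Proof.* Suppose that (9) fails. By continuity, for some $\delta>0$ the increasing sequence $R_0=0$, $R_{j+1}=B(R_j)+\delta$ satisfies $R_{d+1}<R$.

The set $\{\eta^0\}$ is $(R_0,0)$-reachable and has dimension $0$. Let $j\le d$, and let $N$ be $(R_j,\tau)$-reachable with $\dim N\ge j$. Continuing at rest from any $\zeta\in N$ gives an $R_j$-motion. Hence (5) yields

$$\limsup_{t\to\infty}\alpha(t,\Phi_{t,\tau}\zeta)\le B(R_j)<R_{j+1}.$$

The law is $R_{j+1}$-exact, so Lemma 3 gives an $(R_{j+1},\tau')$-reachable set of dimension at least $j+1$. At $j=d$ this is a contradiction. ∎

**Remark 2.** The amplitude $F$ can be arbitrarily small. If $\alpha$, $\lambda_i$ and $G$ are $C^\infty$, the faults built in Lemma 1 are $C^\infty$ and vanish near the ends of their intervals. Both theorems then hold even if only smooth faults are admitted. No bound on $\ddot f$ is imposed, so results that assume one, such as [12]–[14], are not contradicted.

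## IV. ADAPTIVE HIGH ORDER SLIDING MODE OBSERVER DESIGN

We now show that (9) is sharp. The amplitude bound $F$ is not used in this section. Write $\Lambda=(\lambda_0,\dots,\lambda_{n-1},\alpha)$. For constant gains we rely on Levant's theorem.

**Lemma 4** ([4], with uniformity from [5]). For $0<r<M$ there is a constant vector $\Lambda$ with $\alpha=M$ such that the error dynamics of (2) are globally uniformly finite time stable for $|\dot f|\le r$. In particular, $x=0$ is invariant. Moreover, for each $C$ there is $T>0$ such that $|x(t_0)|\le C$ implies $x(t)=0$ for $t\ge t_0+T$.

Our laws are driven by

$$m(e)=\frac{e^2}{1+e^2}.$$

The next lemma bounds the error at the moment when a new gain level is reached.

**Lemma 5.** For all $H,I>0$ there is $C$ with the following property. Suppose that $|x(0)|\le H$, that $|\Lambda|\le H$ and $|\dot f|\le H$ on $[0,T]$, and that $\int_0^Tm(e)\,dt\le I$. Then $|x(T)|\le C$. The constant does not depend on $T$.

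*Proof.* The error satisfies $\dot x=Ax+h$. Here $A$ is the matrix of a chain of integrators, and $|h|\le H'(1+|x|^{n/(n+1)})$ with $H'$ depending only on $H$ and $n$. Put $T_*=I+1$. Gronwall's inequality bounds $x(T)$ when $T\le T_*$.

If the lemma fails, there is thus a sequence of solutions with $T>T_*$ and $S=|x(T)|\to\infty$. Gronwall's inequality in reverse time gives $|x|=O(S)$ on $[T-T_*,T]$, so $h/S\to0$ uniformly there. Along a subsequence,

$$x(T+t)/S\to\exp(At)x_*\quad\text{uniformly for } t\in[-T_*,0],\qquad |x_*|=1.$$

The first component of the limit is a nonzero polynomial. Hence $m(e(T+t))\to1$ for almost every $t\in[-T_*,0]$. Its integral tends to $T_*>I$, a contradiction. ∎

Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.

**Theorem 3.** Let $B$ be a gain budget with $B^{\circ(d+1)}(0)>R$. Then some time-invariant $C^\infty$ regular law with $d$ states meets $B$ on $[0,R]$. Its states stay in $[0,1]$, and its gain is nondecreasing. For $|\dot f|\le R$, the error also vanishes in finite time from every initial error.

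*Proof.* For $0\le j\le d$, put

$$r_{-1}=0,\qquad M_j=B(r_{j-1}),\qquad r_j=M_j-\delta.$$

For small $\delta>0$ we have $0<r_0<\dots<r_d$ and $r_d>R$. Let $\Lambda_j$ be given by Lemma 4 for the pair $(r_j,M_j)$. The law is

$$\begin{aligned}\dot\eta_j&=(1-\eta_j)\big(\eta_j^2+\chi_{j-1}\,m(e)\big),\qquad \eta_j(0)=0,\quad 1\le j\le d,\\ \Lambda(\eta)&=\Lambda_0+\sum_{j=1}^d\beta(\eta_j)(\Lambda_j-\Lambda_{j-1}).\end{aligned}\tag{10}$$

Here $\chi_0=1$. For $1\le j<d$, $\chi_j$ is a smooth nondecreasing function of $\eta_j$. It equals $0$ for $\eta_j\le\theta_j$ and $1$ for $\eta_j\ge(1+\theta_j)/2$. The thresholds $\theta_j\in(\frac12,1)$ are chosen below.

This law is regular on $\Omega=\mathbb R^d$. Each $\eta_j$ is nondecreasing with values in $[0,1)$, and it tends to $1$ unless it is identically zero. The gains are bounded, so Filippov solutions exist for all time.

The state $\eta_{j+1}$ stays zero as long as $\chi_jm(e)$ has been zero. In particular, $\eta_{j+1}>0$ implies $\eta_j>\theta_j$. Consequently

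$$\Lambda=\Lambda_j\quad\text{whenever } \eta_j\ge\tfrac12\text{ and }\eta_{j+1}\le\tfrac14,\tag{11}$$

where the conditions on $\eta_0$ and $\eta_{d+1}$ are omitted.

*Choice of thresholds.* Let $\tau_j$ be the first time at which $\eta_j=\frac12$. We claim that, if $\tau_j<\infty$, then

$$\int_0^{\tau_j}m(e)\,dt\le I_j,$$

with $I_j$ depending only on $\theta_1,\dots,\theta_{j-1}$.

Before $\tau_j$ we have $\dot\eta_j\ge m(e)/2$ whenever $\chi_{j-1}=1$. These times contribute at most $1$ to the integral, which gives $I_1=1$. For $j\ge2$, we have $\dot\eta_{j-1}\ge(1-\eta_{j-1})/4$ after $\tau_{j-1}$. Thus $\chi_{j-1}$ reaches $1$ within a time $D_{j-1}$ determined by $\theta_{j-1}$. Since $m\le1$, we can take $I_j=I_{j-1}+D_{j-1}+1$.

Lemma 5 now bounds $|x(\tau_j)|$ on all $r_j$-motions by a constant $C_j$ that is independent of $\theta_j,\theta_{j+1},\dots$. Let $T_j$ be the settling time in Lemma 4 for $\Lambda_j$ and $C_j$. Choose successively

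$$\theta_j=1-\tfrac12\exp(-2T_j).$$

*Gain bound.* Consider an $r_j$-motion with $1\le j<d$. We show that $\eta_{j+1}\equiv0$. This is clear if $\tau_j=\infty$.

Otherwise, $\dot\eta_j\le2(1-\eta_j)$ implies $\eta_j\le\theta_j$ up to time $\tau_j+T_j$. Hence $\eta_{j+1}=0$ up to that time, and (11) gives $x(\tau_j+T_j)=0$. Afterwards the error stays zero as long as $\eta_{j+1}\le\frac14$. A zero error keeps $\eta_{j+1}=0$, so this state never leaves zero. The last argument also applies to $j=0$, starting from $t=0$.

Thus $\alpha\le M_j$ on every $r_j$-motion. For $j=d$ this bound holds on every solution. Given $\rho\le R$, take the least $j\ge0$ with $\rho\le r_j$. On every $\rho$-motion,

$$\alpha\le M_j=B(r_{j-1})\le B(\rho).$$

*Exactness.* Take any initial error and any fault with $|\dot f|\le R$. Let $j$ be the largest index with $\eta_j\not\equiv0$, or $j=0$ if there is none. If $j=d$, then eventually $\Lambda=\Lambda_d$, and Lemma 4 applies. If $j<d$, then eventually $\chi_j=1$, and $\eta_{j+1}\equiv0$ forces $e=0$ from then on. ∎

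**Corollary 1.** Consider the regular $R$-exact laws with $d$ states, at any fixed order $n$.

(i) The infimum of the numbers $\Delta$ for which some such law gives $\limsup\alpha\le\rho+\Delta$ on all $\rho$-motions, $0\le\rho\le R$, is

$$\Delta_d=\frac{R}{d+1}.$$

(ii) Let $0<\rho_0<R$. The infimum of the numbers $\kappa$ for which some such law gives $\limsup\alpha\le\kappa\rho$ on all $\rho$-motions, $\rho_0\le\rho\le R$, is

$$\kappa_d=\left(\frac R{\rho_0}\right)^{1/(d+1)}.$$

*Proof.* Apply Theorems 2 and 3 to $B(\rho)=\rho+\Delta$ with $\Delta>0$, and to $B(\rho)=\kappa\max(\rho,\rho_0)$ with $\kappa>1$. The iterates in (9) are $(d+1)\Delta$ and $\kappa^{d+1}\rho_0$. For (ii), note that a $\rho$-motion with $\rho<\rho_0$ is also a $\rho_0$-motion. ∎

The law (10) spends one state on each increase of the gain. A state can be reused if distinct rest trajectories are allowed to merge.

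**Theorem 4.** Let $B$ be a gain budget and $0<p<1$. There is a time-invariant law with one state, smooth gain functions and a locally $p$-Hölder right-hand side, with the following properties.

(i) For every Lipschitz fault and every initial error, the state and the gains are bounded, and the error vanishes in finite time.

(ii) For every $\rho\ge0$, every $\rho$-motion satisfies $\alpha\le B(\rho)$ at all times.

*Proof.* Put $r_{-1}=0$, $M_j=B(r_{j-1})$ and $r_j=(r_{j-1}+M_j)/2$. The sequence $r_j$ increases to infinity, since a finite limit would be a fixed point of $B$. Choose $\Lambda_j$ by Lemma 4 for $(r_j,M_j)$.

Let $g$ be the $1$-periodic function with $g(v)=v(1-v)^p$ on $[0,1]$, and use

$$\begin{aligned}\dot\eta&=c(\eta)\big(g(\eta)+m(e)\big),\qquad \eta(0)=0,\\ \Lambda(\eta)&=\Lambda_0+\sum_{j\ge1}\beta(\eta-j+1)(\Lambda_j-\Lambda_{j-1}).\end{aligned}\tag{12}$$

The smooth function $c:\mathbb R\to(0,1]$ will differ from $1$ only on a compact subset of each interval $(j-\frac12,j)$, $j\ge1$. We have $0\le\dot\eta\le2c(\eta)$, so solutions exist for all time. Also $\Lambda=\Lambda_j$ for $\eta\in[j-\frac12,j+\frac14]$.

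Suppose that $c$ has been chosen up to $j-\frac12$. Consider the solutions with $|x(0)|\le j$ and $|\dot f|\le r_j$. If $\eta$ reaches $j-\frac12$ at a time $\tau_j$, then

$$\int_0^{\tau_j}m(e)\,dt\le\int_0^{j-1/2}\frac{dv}{c(v)}.$$

Lemma 5 bounds $x(\tau_j)$ uniformly over these solutions. Let $T_j$ be the corresponding settling time for $\Lambda_j$. Choose $c$ on $(j-\frac12,j)$ so that

$$\int_{j-1/2}^{j}\frac{dv}{c(v)}\ge2T_j.$$

Then $\eta(\tau_j+T_j)\le j$ and $x(\tau_j+T_j)=0$. The error remains zero while $\eta\le j+\frac14$. With zero error, $\dot\eta\le\eta-j$ on $[j,j+\frac14]$, so $\eta$ cannot pass $j$. We have shown that

$$|x(0)|\le j\ \text{ and }\ |\dot f|\le r_j\quad\Longrightarrow\quad \eta\le j\ \text{ and }\ \alpha\le M_j\ \text{ at all times}.$$

The same holds for $j=0$, by invariance of $x=0$. This proves the boundedness in (i). It also proves (ii), by taking the least $j\ge0$ with $\rho\le r_j$.

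Finally, the bounded nondecreasing state $\eta$ converges to a zero of $g$, that is, to an integer $i$. If $i=0$, it is constant. If $i\ge1$, then $\dot\eta\ge c_*(i-\eta)^p$ near the limit for some $c_*>0$, so the limit is reached in finite time. Once $\eta$ is constant, (12) forces $e=0$. ∎

**Remark 3.** The law (12) violates Assumption 1 only because $g$ is not Lipschitz from the left at the integers. Taking $B(\rho)=\rho+\Delta$ gives any prescribed excess $\Delta>0$, with no prior bound $R$.

## V. Fault Reconstruction

In the observer of [1], each component of the error in the fault channel satisfies

$$\dot e=-\mu+\nu,\qquad \nu=\bar A_{22}e_2+\tilde W_{g_2}+\Phi_2 f.\tag{13}$$

In the notation of that paper, $\mu$ is the STW injection and $\Phi_2$ is the fault distribution matrix. The error $e_2$ of the unmeasured states does not depend on $\mu$, and $\|\tilde W_{g_2}\|\le\gamma_{g_2}\|e_2\|$. Equation (13) is the case $n=1$ of Section II, with $\nu$ as the fault and $\mu=\dot z_0$.

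The case $\nu=f$ occurs within the class of [1]. An example is the plant $\dot y_1=\theta$, $\dot y_2=\xi+f$, $\dot\xi=-\xi$ with exact initial estimates.

The gain (4) is constant at rest, so Theorem 1 shows that this law is not exact for all faults. The next result shows that the failure is caused neither by nonsmooth faults nor by nonunique solutions.

**Theorem 5.** For all $k>0$ and $L(0)=L_0>0$, there is a $C^\infty$ fault with $|f|\le F$ and bounded derivative for which the following holds. The STW observer with the law (4), started at rest, has a unique solution. Along it $L$ is bounded, and $e\ne0$ at arbitrarily large times.

*Proof.* With $w=f-z_1$ and $v=\dot f$, the error equations are

$$\dot e=w-2\sqrt L\,\lceil e\rfloor^{1/2},\qquad \dot w=v-4Ls.\tag{14}$$

*Construction.* Take a small $h\in(0,\frac14]$. For $j\ge1$, put $h_j=2^{-j}h$ and $J_j=[j,j+h_j]$. Let $L$ grow at rate $k$ on these intervals and be constant elsewhere, so that $L\le L_0+kh$. On $J_j$, define

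$$b=\sqrt{L_0}\,(t-j)^2(j+h_j-t),\qquad v=4L+(b^2)''+(2\sqrt L\,b)'.$$

At the left endpoint,

$$v=4L,\qquad \dot v=4k+4h_j\sqrt{LL_0}>4k.$$

At the right endpoint, with $\ell=\sqrt{L_0}\,h_j^2<\sqrt L$,

$$v=4L+2\ell^2-2\ell\sqrt L\in(0,4L).$$

The analytic continuation of $v$ therefore lies in $(0,4L)$ just outside each end of $J_j$. Cut it off smoothly in these regions, within distance $h_j$ of $J_j$. The resulting pulse has absolute integral $O(h_j)$. Cancel its integral by a smooth pulse of height $O(h_j)$ supported in $(j+\frac12,j+\frac34)$, and set $v=0$ elsewhere.

For small $h$, the function $v$ is smooth and bounded, and $|v|<4L$ outside $\bigcup_j[j,j+h_j)$. The fault $f(t)=\int_0^tv$ is $O(h)$, so $|f|\le F$.

Set $e=b^2$ and $w=\dot e+2\sqrt L\,b$ on each $J_j$. Elsewhere set $e=w=0$ and $s=v/(4L)$. This solves (4) and (14), with $e>0$ in the interior of every $J_j$.

*Uniqueness.* Let $(\tilde e,\tilde w,\tilde L)$ be a solution that agrees with this one up to the beginning of the gap before $J_j$. The state $\tilde L$ is nondecreasing. On each compact part of the gap that excludes $j$, we therefore have $|v|\le4\tilde L-\delta$ for some $\delta>0$. There the function

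$$V=4\tilde L|\tilde e|-v\tilde e+\tfrac12\tilde w^2\ \ge\ \delta|\tilde e|+\tfrac12\tilde w^2$$

satisfies $\dot V\le(4k+|\dot v|)|\tilde e|$ almost everywhere. Gronwall's inequality gives $V=0$, so the solutions agree up to time $j$.

Just after $j$, we have $\dot{\tilde w}\ge v-4L(j)-4k(t-j)>0$. Thus $\tilde w>0$, and (14) gives $\tilde e>0$. As long as $\tilde e>0$ in $J_j$, we have $\tilde L=L$ and $\tilde w=w$. Then $|\tilde e-e|$ is nonincreasing, because the square root is increasing. The solutions thus agree on $J_j$, and induction on $j$ completes the proof. ∎

Hence Theorem 2 of [1] does not hold as stated. The example concerns finite time convergence and does not exclude asymptotic reconstruction.

The finite time conclusion is restored by using (12) in each channel. Suppose, as in [1], that $\dot\nu$ is bounded and $e_2\to0$. Theorem 4 gives bounded gains and $\mu=\nu$ after a finite time. From then on, $\hat f=\Phi_2^{-1}\mu$ obeys the estimate used in [1],

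$$\|\hat f-f\|\le\|\Phi_2^{-1}\|\big(\|\bar A_{22}\|+\gamma_{g_2}\big)\|e_2\|.$$

The right-hand side tends to zero if $\Phi_2^{-1}$ is bounded.

## VI. Application to PEM Fuel Cell Systems

In the fuel cell model of [1], an air leak enters the supply manifold pressure with a coefficient $c_5$. If the unmeasured states are initialized exactly, then $e_2=0$, and (13) holds with $\nu=c_5f$. Treat $\nu$ as an arbitrary signal of the class (1), with a rate bound known only to within three decades. Corollary 1 with $R/\rho_0=1000$ gives the following limits for regular exact laws.

| Adaptation states $d$ | 0 | 1 | 2 | 5 | 8 | 9 |
|---|---|---|---|---|---|---|
| Infimal overestimation factor $\kappa_d$ | 1000 | 31.6 | 10 | 3.16 | 2.15 | 1.995 |

No regular redesign of a single adaptive parameter $L$ can guarantee exactness with a worst-case factor below $\sqrt{1000}$. For a factor of $2$, nine states are necessary and sufficient. The Hölder law (12) attains every factor above $1$ with one state. These figures refer to the noise-free continuous-time model.

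## VII. CONCLUSION

For regular adaptation laws, exact reconstruction of all Lipschitz faults is incompatible with a bounded gain. Under a prior bound $R$ on the fault rate, $d$ adaptation states give an infimal gain excess of exactly $R/(d+1)$ from zero initial error, at every observer order. The obstruction comes from the injectivity of the rest flow, and one Hölder state removes it. The boundary case $B^{\circ(d+1)}(0)=R$ has not been decided here. Measurement noise and faults with bounded higher derivatives are also left for future work.

## APPENDIX: PROOF OF LEMMA 2

The argument is in the spirit of the classical theory of homotopically stable points [22]. Let $H^*$ denote Čech cohomology with integer coefficients. On compact pairs it is homotopy invariant and continuous, it has exact sequences of triples, and it satisfies strong excision, $H^*(U\cup C,U)\cong H^*(C,C\cap U)$ [20].

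We also use Alexandroff's theorem [19], [21]. The dimension of a nonempty compact set $X\subset\mathbb R^d$ is the largest $q$ such that $H^q(X,A)\ne0$ for some closed $A\subset X$.

Let $X$ be the image of $\psi$, and write $\psi_a=\psi(\cdot,a)$. Since $N\subset X$, both sets have dimension $q$. Choose a closed $A\subset N$ and a nonzero class $u\in H^q(N,A)$. By continuity, $u$ is the restriction of a class in $H^q(N,U)$ for some closed neighborhood $U$ of $A$ in $N$. For all small $a>0$, the set $D=\psi(A\times[0,a])$ satisfies $D\cap N\subset U$.

Fix such an $a$, and suppose that $C=N\cap\psi_a(N)$ has dimension less than $q$. Then

$$H^q(U\cup C,U)\cong H^q(C,C\cap U)=0.$$

By the exact sequence of the triple $(N,U\cup C,U)$, the class $u$ is the restriction of a class in $H^q(N,U\cup C)$.

Put $Y=D\cup\psi_a(N)$. Since $A\subset N\cap Y\subset U\cup C$, the class $u$ also comes from

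$$H^q(N,N\cap Y)\cong H^q(N\cup Y,Y).$$

We have $H^{q+1}(X,N\cup Y)=0$ because $\dim X=q$. The exact sequence of $(X,N\cup Y,Y)$ therefore gives $\tilde u\in H^q(X,Y)$ with $\psi_0^*\tilde u=u$.

The maps $\psi_0,\psi_a:(N,A)\to(X,Y)$ are homotopic as maps of pairs, because $D\subset Y$. The map $\psi_a$ factors through $(Y,Y)$. Hence $u=\psi_a^*\tilde u=0$, a contradiction. ∎
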